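# Understanding the Smoothness of Precoding Policies: A Critical Load and the Price of Permutation Equivariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Guo and Yang explain the performance of learned precoding by the smoothness of the policy and the inductive bias of the network. They trace non-smoothness to matrix inversion and recommend permutation equivariance (PE). We ask whether PE itself costs smoothness, measured by their smoothness coefficient (SC). In a large Rayleigh fading system, the answer changes at an explicit critical load. Below it, the SC of the sum-rate optimal policy has a closed-form limit, which is at most $(1+\mathrm{SNR})^{1/4}$. Above it, the SC is at least of order $\sqrt K$ for $K$ users, because users must be selected. Approximation does not remove this effect. Among PE policies that lose at most $\delta$ nats per user, the least SC is of order $\delta^{-1/2}$. A bounded SC suffices without symmetry, and also under the shift equivariance of a circular convolutional network when $K$ is a power of two.

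## I. Introduction

A precoding policy maps a channel matrix to a precoding matrix. To explain when such a policy is easy to learn, Zhao, Guo and Yang [1] introduced the SC, the average relative change of the precoder per relative change of the channel. They also compared three architectures: a graph neural network that is PE (EdgeGNN), a circular convolutional network that is shift equivariant (CCNN), and a fully connected network (FNN).

These two analyses are separate in [1]. Yet a network only has to represent some policy with a high sum rate, so the relevant quantity is the smoothness of the smoothest good policy that its symmetry permits.

### A. Related Works

*Learning precoding.* In [1], the SC is discussed through condition numbers and evaluated by simulation. Later work studies the difficulty of learning a pseudo-inverse [2] and the ability of GNNs to distinguish channels [3]. We know of no earlier formula or growth rate for the SC.

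*Large systems.* The deterministic equivalents used below go back to Tse and Hanly [4]. The load that maximizes the sum rate of regularized zero-forcing beamforming (R-ZFBF) was studied in [5]–[7]. Our critical load is that known quantity. What is new is its effect on the derivative of a policy.

*Symmetry breaking.* Equivariant maps cannot break the symmetry of their input, and Lipschitz ones can break it only slightly at nearly symmetric inputs [8]. Canonicalization can be necessarily discontinuous [9]. A typical channel is far from symmetric, however, and the Lipschitz inequality of [8] gives only a constant bound there. Closest in spirit is the theorem of Braverman and Minzer [10] that permutation symmetry raises the least surface area of a $\mathbb Z^n$-tiling body from order $\sqrt n$ to order $n/\sqrt{\log n}$. Our use of a Hessian identity to control jumps is inspired by work on equilibrium avalanches in spin glasses [11].

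### B. Motivations and Contributions

We address two questions: (Q1) how large is the SC of the optimal policy, and (Q2) does an inductive bias that matches this policy force good policies to be non-smooth?

- For Q1, we find the limit of the SC below the critical load and prove divergence above it. The results concern the global optimum of the nonconvex problem.
- For Q2, we determine the order of the trade-off between excess risk and SC for PE policies, and show that weaker symmetries avoid it. The lower bound holds for networks of any size and with any weights.

Section II gives the model and Section III the results. Section IV compares them with the values reported in [1], and Section V concludes.

*Notations:* $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_\sigma$ the spectral norm, and $|\cdot|_p$ the vector $\ell_p$ norm. The positive constants $c,C$ depend only on the load and the SNR and may change between occurrences. $K$ is sufficiently large throughout. A probability is *overwhelming* if it is at least $1-e^{-K^c}$. Rates are in nats.

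## II. Precoding Policies and Their Smoothness

In this section, we define the policies, the SC and the critical load.

### A. Precoding Policy and Equivariance

Fix a load $\alpha>0$ and an SNR $\rho>0$. A base station with $N=\lceil K/\alpha\rceil$ antennas serves $K$ users. The channel $H\in\mathbb C^{K\times N}$ has rows $h_k^{\mathsf H}$ and independent $\mathcal{CN}(0,1)$ entries. For a precoder $V\in\mathbb C^{K\times N}$ with rows $v_k^{\mathsf H}$ and $\|V\|=1$, put $G=\sqrt\rho\,HV^{\mathsf H}$ and

$$
R_k=\log\Big(1+\frac{|G_{kk}|^2}{1+\sum_{j\ne k}|G_{kj}|^2}\Big),\qquad U(H,V)=\sum_kR_k .
$$

A policy is a measurable map $V=f(H)$. Let $U^\star=\max_VU$, and let $f^\star$ be the maximizer with all $G_{kk}\ge0$. It is unique almost everywhere (Lemma 2). The *excess risk* of $f$ is $\mathbb E[U^\star-U(H,f(H))]$.

A policy is *2D-PE* if it commutes, almost everywhere, with all row and column permutations. It is *shift equivariant* if it commutes with the cyclic ones. Both $f^\star$ and every EdgeGNN are 2D-PE, and every single-stride CCNN is shift equivariant [1].

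### B. Smoothness Coefficient

Let $\Delta$ be an independent copy of $H$. For unit-norm precoders, the SC of [1] is the mean of $\|H\|\,\|f(H+\epsilon\Delta)-f(H)\|/\|\epsilon\Delta\|$ with $\epsilon$ small. We use its infinitesimal form,

$$
\mathrm{SC}(f)=\mathbb E\big[\|H\|\,\|Df[\Delta]\|/\|\Delta\|\big].
$$

Here $Df$ is the distributional derivative, and $\mathbb E$ integrates measures against the Gaussian density. A jump therefore contributes its size times the Gaussian area of the jump surface, as it does in the difference quotient. We set $\mathrm{SC}=\infty$ unless $f$ has locally bounded variation (BV) on $\{H\neq0\}$. We use the BV chain rule [15] throughout.

Write $|Df|$ for the variation measure in the Hilbert–Schmidt norm. For a linear map $J$, the mean $\mathbb E\|J\Delta\|$ is comparable to $|J|$. Hence

$$
c\,\mathbb E[\nu|Df|]\le\mathrm{SC}(f)\le C\,\mathbb E[\nu|Df|],\qquad \nu=\|H\|/\sqrt{KN}. \tag{1}
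$$

### C. Critical Load

In a large system, a user with rate $r$ consumes

$$
\varphi(r)=(e^r-1)/\rho+1-e^{-r}
$$

antennas. If $\rho\le1$, then $\varphi$ is convex, and we set $\alpha_c=\infty$. If $\rho>1$, then $\varphi$ is concave below $\frac12\log\rho$ and convex above it. In that case $r/\varphi(r)$ has a unique maximizer $r_c>0$, and we set

$$
\alpha_c=1/\varphi(r_c),\qquad\text{where } r_c\varphi'(r_c)=\varphi(r_c).
$$

## III. Understanding the Smoothness

In this section, we first treat the optimal policy and then all nearly optimal policies.

### A. When Is the Optimal Policy Non-smooth?

Let $\gamma>0$ solve $\gamma/\rho+\gamma/(1+\gamma)=1/\alpha$, and define

$$
s(\alpha)=\sqrt{1+\frac{2\rho\gamma}{(1+\gamma)^2+\rho}} . \tag{2}
$$

The right side is largest at $\gamma=\sqrt{1+\rho}$, so $s(\alpha)\le(1+\rho)^{1/4}$.

**Proposition 1.** *As $K\to\infty$, the following hold.*

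*(a) For every $\alpha$, the SC of R-ZFBF, $f\propto H(I+\frac\rho KH^{\mathsf H}H)^{-1}$, tends to $s(\alpha)$.*

*(b) If $\alpha<\alpha_c$, then $\mathrm{SC}(f^\star)\to s(\alpha)$.*

*(c) If $\alpha>\alpha_c$, then $\mathrm{SC}(f^\star)\ge c\sqrt K$. Moreover, there is a 2D-PE policy $\tilde f$ with $c\sqrt K\le\mathrm{SC}(\tilde f)\le C\sqrt K$ which, with overwhelming probability, is obtained from $f^\star$ by attenuating at most $C$ beams and renormalizing.*

*Proof.* See Appendices C, D and E. ∎

The attenuation removes a square-root singularity at zero power. We do not prove the bound $C\sqrt K$ for $f^\star$ itself.

This answers Q1. At a fixed SNR, the regularized matrix inverse has bounded SC at every load. The divergence comes from users being switched on and off.

### B. Which Inductive Bias Costs Smoothness?

Below the critical load, R-ZFBF is 2D-PE, has bounded SC, and has excess risk $O(\sqrt K)$ (Appendix F). Above the critical load, no policy has all three properties.

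**Proposition 2.** *Let $\alpha>\alpha_c$ and $C/\sqrt K\le\delta\le c$. Among the policies with excess risk at most $\delta K$:*

*(a) every policy that is equivariant to user permutations has $\mathrm{SC}\ge c\,\delta^{-1/2}$, and some 2D-PE policy has $\mathrm{SC}\le C\delta^{-1/2}$;*

*(b) some policy has $\mathrm{SC}\le C$;*

*(c) if $K$ is a power of two, some shift-equivariant policy has $\mathrm{SC}\le C$.*

*Proof.* See Appendices C and F. ∎

A good policy must serve about $\alpha_cN$ users and leave the others nearly silent. Without symmetry, the served set can be fixed in advance. Under shifts, it can be chosen by $\log_2K$ comparisons of geometrically decreasing importance. Under permutations, the difference between two users' rates changes sign when their channels are exchanged. This forces variation in about $K/2$ orthogonal blocks of the input, while only $O(\delta K)$ users can typically be between on and off.

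Thus the answer to Q2 is yes, above the critical load. Part (a) also applies to model-driven networks that are given the matrix inverse and learn a PE power allocation.

## IV. Numerical Results

The table compares (2) with the values reported in [1] for the WMMSE algorithm at $N=16$ and 10 dB. No parameter is fitted, and we ran no new simulations.

| $K$ | 2 | 4 | 6 | 8 |
|---|---|---|---|---|
| Reported in [1] | 1.1 | 1.2 | 1.4 | 1.5 |
| $s(K/N)$ | 1.13 | 1.27 | 1.42 | 1.56 |

At 10 dB, $\alpha_c\approx0.77$ and $(1+\rho)^{1/4}\approx1.82$. The only supercritical entry in the same table of [1] is $N=K=4$. Its value, 2.2, is also the only one above 1.82. This is consistent with Proposition 1, although such a small system cannot test a growth rate.

## V. Conclusion

Above the critical load, the optimal precoding policy has unbounded SC at a fixed SNR. Its PE approximations have SC of order at least $\delta^{-1/2}$, although equally good policies with bounded SC exist. Matching the symmetry of the optimum can therefore exclude all smooth good policies. These results concern independent Rayleigh channels and classes of policies, and they do not predict the outcome of training. The case $\alpha=\alpha_c$ remains open.

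## Appendix A: Uniform Estimates for the Dual Uplink

Put $X=H/\sqrt N$. For $x\in[0,\infty)^K$, define

$$
Q=(I+X^{\mathsf H}\mathrm{diag}(x)X)^{-1},\quad T=XQX^{\mathsf H},\quad e_k=1-x_kT_{kk},\quad r_k=-\log e_k,\quad F=\sum_kr_k .
$$

Then $r_k=\log(1+x_kq_k)$, where $q_k$ is $T_{kk}$ evaluated with $x_k=0$. Let $\mathcal S=\{x\ge0:\sum_k x_k=N\rho\}$, with center $\bar x$. Uplink-downlink duality [12] states that $r(x)$ is achievable for each $x\in\mathcal S$, and that every precoder satisfies $R\le r(x)$ coordinatewise for some $x\in\mathcal S$. In particular, $U^\star=\max_{\mathcal S}F$.

*Derivative bounds.* Fix a large constant $b$ and put $\kappa=2+\sqrt\alpha$. Suppose that $x\in[0,2b]^K$ and $\|X\|_\sigma\le2\kappa$. Let $Y$ be $Q$, $XQ$, $T$, $\mathrm{diag}(r)$ or a fixed power of $\mathrm{diag}(e)$. Let each $A_i$ be a variation of $\mathrm{diag}(x)$ or of $X$. For $1\le m\le4$, the Schatten norms satisfy

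$$
\|d^mY[A_1,\dots,A_m]\|_{(p)}\le C\prod_i\|A_i\|_{(p_i)},\qquad \frac1p=\sum_i\frac1{p_i}\le1. \tag{3}
$$

Indeed, $dQ=-Q\,d(Q^{-1})\,Q$, $\|Q\|_\sigma\le1$, $e_k\ge c$, and taking the diagonal part contracts each Schatten norm. The product rule and Hölder's inequality give (3). The case $p=1$ bounds the derivatives of $F$.

The convex event $\|X\|_\sigma\le\kappa$ has probability at least $1-e^{-cK}$. Let $\bar{\mathbb E}$ denote expectation conditional on it. Under this conditional law, an $L$-Lipschitz function of $X$ deviates from its mean by $Lt$ with probability at most $2e^{-cNt^2}$ [13]. For the polynomially bounded functions below, $\bar{\mathbb E}$ and $\mathbb E$ differ by $O(e^{-cK})$.

*Means.* Define $\eta=\eta(x)$ and $\bar r(x)$ by

$$
\eta+\frac1N\sum_k\frac{x_k\eta}{1+x_k\eta}=1,\qquad \bar r_k=\log(1+x_k\eta). \tag{4}
$$

Independence of the rows and the rank-one update formula give $\mathbb E|q_k-\mathrm{tr}\,Q/N|^2\le C/N$. Also, $\mathrm{tr}\,Q+\sum_kx_kq_k/(1+x_kq_k)=N$. The left side of (4) has slope at least one in $\eta$, so $\mathbb E|q_k-\eta|^2\le C/N$, as in [4].

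Since $\partial_jT_{kk}=-|T_{jk}|^2$, we have

$$
\partial_jF=q_j+dT_{jj}[w],\qquad w_k=x_k/e_k .
$$

By concentration, $\bar{\mathbb E}|w-\bar w|_\infty=o(1)$, where $\bar w_k=x_k(1+x_k\eta)$. Replace $w$ by $\bar w$, and replace the derivative by a difference quotient with step $N^{-1/4}$. By (3) and the estimate for $q_j$, we may then replace $T_{jj}$ by $\eta/(1+x_j\eta)$ with total error $o(1)$. Differentiating (4) gives, uniformly on $[0,b]^K$,

$$
\bar{\mathbb E}\partial_jF=\eta e^{-\bar r_j}(1-\theta e^{-\bar r_j})+o(1),\qquad
\theta=\frac{\sum_kx_ke^{-\bar r_k}}{N+\sum_kx_ke^{-2\bar r_k}} . \tag{5}
$$

Let $Z=\Delta/\sqrt N$, and let $\mathcal LF=\mathbb E_Zd^2F[Z,Z]-dF[X]$ be the Ornstein–Uhlenbeck generator applied at fixed $x$. It has mean zero.

**Lemma 1.** *With overwhelming probability, $\|X\|_\sigma\le\kappa$, all $\|h_k\|^2/N$ lie in $[\frac12,2]$, and the following hold for all $x\in[0,b]^K$:*

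1. *$|r(x)-\bar r(x)|_2\le C$;*
2. *$|\nabla_xF-\bar{\mathbb E}\nabla_xF|_2\le C$;*
3. *$|\mathcal LF|\le C\sqrt K$;*
4. *$|\nabla_xF-\bar{\mathbb E}\nabla_xF|_\infty=o(1)$ if $|x-\bar x|_2\le K^{0.3}$;*
5. *$\|\nabla_x^2F(\bar x)-\bar{\mathbb E}\nabla_x^2F(\bar x)\|_\sigma=o(1)$.*

*Proof.* For $|u|_2\le1$, consider $\langle u,r\rangle$, $\langle u,\nabla_xF\rangle$ and $\mathcal LF/\sqrt K$. By (3), they are $C$-Lipschitz in $X$. Their increments between $(x,u)$ and $(x',u')$ are Lipschitz in $X$ with constant $C(|x-x'|_\infty+|u-u'|_2)$. The index set has covering numbers $(C/\epsilon)^{2K}$. Dudley's tail bound [14] gives items 1–3.

For item 4, each such $x$ is within $K^{-0.1}$ in $\ell_\infty$ of a grid point that differs from $\bar x$ in at most $K^{0.8}$ coordinates. There are at most $\exp(CK^{0.8}\log K)$ such points. A deviation of $K^{-0.05}$ at one of them has probability at most $e^{-cK^{0.9}}$. Finally, $\partial_jF$ is $C$-Lipschitz in $x$ for the $\ell_\infty$ norm.

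For item 5, call the difference $J$. By (3) and a net argument, $|u^{\mathsf T}Jv|\le C|u|_\infty|v|_2$ for all $u,v$. By concentration, all entries of $J$ are at most $K^{-0.4}$ in size. Splitting a unit vector into its $\lceil K^{0.2}\rceil$ largest coordinates and the rest gives $\|J\|_\sigma\le CK^{-0.1}$. ∎

Let $\mathcal G_0$ be this permutation-invariant event, and put

$$
\zeta(H)=(1-\mathrm{dist}(H,\mathcal G_0))_+,\qquad \mathcal G=\{\zeta>0\}.
$$

A unit change of $H$ changes $X$ by $N^{-1/2}$. By (3), Lemma 1 therefore holds throughout $\mathcal G$ with slightly relaxed constants.

## Appendix B: The Rates of Good Precoders

**Lemma 2.** *For almost every $H$, the maximizer $x^\star$ of $F$ on $\mathcal S$ and the precoder $f^\star$ are unique. With $z_k=\partial U^\star/\partial\log\|h_k\|^2$, we have $0\le z_k\le1$ and*

$$
x^\star=\frac{N\rho\,z}{\sum_kz_k},\qquad f^\star\propto\mathrm{diag}\big(\sqrt{x^\star/e}\big)XQ,\qquad \sum_kz_k\ge\frac{(U^\star)^2}{\rho\max_k\|h_k\|^2}.
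$$

*Proof.* The function $U^\star$ is locally Lipschitz. Take a point where it is differentiable. For any maximizer $x^\star$, the envelope theorem gives $z_k=x_k^\star\partial_kF=\mu x^\star_k$, where $\mu$ is the Lagrange multiplier.

For any optimal $V$, put $P_k=1+\sum_{j\ne k}|G_{kj}|^2$. The envelope theorem also gives

$$
z_k=\frac1{P_k}-\frac1{P_k+|G_{kk}|^2},\qquad\text{so}\qquad z_k|G_{kk}|^2=4\sinh^2(R_k/2)\ge R_k^2 .
$$

Cauchy–Schwarz gives the bound on $\sum z_k$, and the formula for $x^\star$ follows. Stationarity in $V$ is the usual fixed-point equation

$$
\Big(\sum_kz_kI+\rho\sum_kz_kh_kh_k^{\mathsf H}\Big)v_j=\frac{\sqrt\rho\,G_{jj}}{P_j}h_j=\sqrt{\rho z_je^{R_j}}\;h_j .
$$

By duality and the uniqueness of $x^\star$, we have $R=r(x^\star)$. This proves the formula for $f^\star$. ∎

On $\mathcal G$, the norm bounds alone give $U^\star\ge F(\bar x)\ge cK$. Hence $\sum z_k\ge cK$, and $|x^\star|_\infty$ is bounded independently of $b$. We take $b$ larger than this bound.

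Put $\alpha_0=\min(\alpha,\alpha_c)$, $r_0=\varphi^{-1}(1/\alpha_0)$, $\theta_0=1/\varphi'(r_0)$, $U_0=\alpha_0Nr_0$, and

$$
\psi(r)=\theta_0(\varphi(r)-\varphi(r_0))-(r-r_0).
$$

The point $r_0$ lies in the strictly convex range of $\varphi$. The value $\psi(0)$ is positive below the critical load and zero above it. The shape of $\varphi$ therefore gives

$$
\begin{aligned}
&\psi(r)\ge c(r-r_0)^2 &&\text{if }\alpha<\alpha_c,\\
&\psi(r)\ge c\min\{r,(r-r_0)^2\}\ \text{ and }\ \psi'(0)>0&&\text{if }\alpha>\alpha_c .
\end{aligned} \tag{6}
$$

**Lemma 3.** *On $\mathcal G$, we have $|U^\star-U_0|\le C\sqrt K$. For every $V$, there is $y\in[0,b]^K$ with*

$$
\sum_k\psi(\bar r_k(y))+|R-\bar r(y)|_1\le U^\star-U(H,V)+C\sqrt K .
$$

*For $V=f^\star$, one can take $y=x^\star$.*

*Proof.* Choose $x\in\mathcal S$ with $R\le r(x)$, and let $y=\min(x,b)$. Clipping increases every $q_k$, and $\log(x_k/b)\le(x_k-b)/b$. Hence $R\le\hat r:=r(y)+(x-y)/b$.

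By (4), $\eta=\eta(y)\ge1/(1+\rho)$ and $\sum_k\varphi(\bar r_k)=N-\eta|x-y|_1/\rho$. The definition of $\psi$ then gives

$$
\sum_k\bar r_k=U_0-\theta_0\eta|x-y|_1/\rho-\sum_k\psi(\bar r_k)+O(1).
$$

Take $b\ge2\rho(1+\rho)/\theta_0$. Since $|r(y)-\bar r(y)|_1\le C\sqrt K$, we obtain

$$
\sum_k\psi(\bar r_k)+|x-y|_1/b+|\hat r-R|_1\le U_0-U+C\sqrt K .
$$

In particular, $U^\star\le U_0+C\sqrt K$. Equal powers on $\min(K,\lfloor\alpha_0N\rfloor)$ users give $F\ge U_0-C\sqrt K$. The triangle inequality finishes the proof. ∎

On $\mathcal S$, the number $1/\theta$ in (5) is the average of $\varphi'(\bar r_k)$ with weights $1-e^{-\bar r_k}$. If $x\le b$, these weights sum to at least $cK$. If also $\sum_k\psi(\bar r_k)\le K^{0.7}$, then (6) gives $\theta=\theta_0+o(1)$. For such $x$, (5) becomes

$$
\bar{\mathbb E}\partial_jF=\theta_0\eta/\rho-\eta e^{-\bar r_j}\psi'(\bar r_j)+o(1). \tag{7}
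$$

**Lemma 4.** *Let $\alpha>\alpha_c$. There is a constant $a_0\in(0,r_0)$ such that, on $\mathcal G$, at most $C$ users have $0<x_k^\star\le a_0$.*

*Proof.* By Lemma 3 and (6), at least $cK$ users have $\bar r_k=r_0+o(1)$. By Lemma 1(2), one of them has gradient error $o(1)$. Every active user has $\partial_kF=\mu$, so (7) gives $\mu=\theta_0\eta/\rho+o(1)$.

Choose $a_0$ so that $\psi'\ge c$ on $[0,a_0]$. By (7), a user with $0<x_k^\star\le a_0$ has gradient error at least $c$. Lemma 1(2) permits only $C$ such users. ∎

Define $\tilde f$ by replacing the factor $\sqrt{x_k^\star}$ in Lemma 2 with $\min\{\sqrt{x_k^\star},x_k^\star/\sqrt{a_0}\}$. On $\mathcal G$, this changes at most $C$ bounded rows of a matrix of norm at least $c\sqrt K$. Hence $\|\tilde f-f^\star\|\le C/\sqrt K$ there.

## Appendix C: The Lower Bounds

Let $\alpha>\alpha_c$, let $f$ be equivariant to user permutations with finite SC, and write $R=R(H,f(H))$. Each $R_k$ is a 2-Lipschitz function of row $k$ of $G$. Thus $|DR|\le C\sqrt K(|Df|+1)$ on $\mathcal G$, and (1) gives

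$$
\mathbb E[\zeta|DR|]\le C\sqrt K\,(\mathrm{SC}(f)+1). \tag{8}
$$

Put $a=\frac13\log(1+a_0/(1+\rho))$. Let $\chi$ be smooth and nondecreasing, equal to 0 below $a$ and to 1 above $2a$. For $i\le K/2$, set

$$
y_i=\chi(R_{2i-1})-\chi(R_{2i}).
$$

Let $D_i$ denote the derivative with respect to the channels of these two users.

Suppose that $f$ has excess risk at most $\delta K$, where $K^{-1/2}\le\delta\le c$. The invariant event $\mathcal E=\mathcal G_0\cap\{U^\star-U\le2\delta K\}$ has probability at least $1/3$. On $\mathcal E$, Lemma 3 and (6) have two consequences.

- At most $C\delta K$ rates lie in $[a/2,3a]$.
- The vector $R$ is within $C\sqrt\delta K$ in $\ell_1$ of a vector in $\{0,r_0\}^K$. That vector has $(\alpha_c/\alpha+O(\sqrt\delta))K$ nonzero entries, because $U=U_0+O(\delta K)$.

Hence $\chi(R_k)$ equals 0 for at least $cK$ users and equals 1 for at least $cK$ users.

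Let $\omega\in[0,1]$ be an invariant BV weight that equals 1 on $\mathcal E$. Exchanging users $2i-1$ and $2i$ changes the sign of $\omega y_i$, so its mean given the other channels is zero. The Gaussian $L^1$ Poincaré inequality, $\mathbb E|g-\mathbb Eg|\le C\mathbb E|Dg|$, holds with a dimension-free constant. Applying it in each block and using exchangeability gives

$$
cK\le\sum_i\mathbb E|\omega y_i|\le C\sum_i\mathbb E|D_i(\omega y_i)| . \tag{9}
$$

*Proposition 2(a).* Let $\beta\in[0,1]$ be a smooth bump supported in $[a/2,3a]$ and equal to 1 on $[a,2a]$. Put $\tau=|\beta(R)|_2$. On $\mathcal E$, we have $\tau\le\tau_0:=C\sqrt{\delta K}$. Take

$$
\omega=\zeta\min\{1,(2-\tau/\tau_0)_+\}.
$$

Where $\omega\neq0$, at most $4\tau_0^2$ users have $\chi'(R_k)\ne0$. For smooth $R$, Cauchy–Schwarz therefore gives

$$
\sum_i|D_i(\omega y_i)|\le C\tau_0\zeta|DR|+\sqrt K|D\omega|
\le C\Big(\tau_0+\frac{\sqrt K}{\tau_0}\Big)\zeta|DR|+\sqrt K|D\zeta| .
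$$

The resulting bound on $\sum_i\mathbb E|\omega y_i|$ extends to BV maps by radial mollification, which preserves equivariance. We have $\tau_0^2\ge\sqrt K$ and $\mathbb E|D\zeta|\le e^{-K^c}$. By (8) and (9), $cK\le CK\sqrt\delta\,(\mathrm{SC}(f)+1)$. This proves the lower bound for small $\delta$.

*Proposition 1(c).* Let $f$ be $f^\star$ or $\tilde f$. On $\mathcal G$, we have $|R-\bar r(x^\star)|_2\le C$, so the excess risk is $O(\sqrt K)$. By Lemma 4, all but $C$ entries of $\bar r(x^\star)$ are zero or at least $3a$. Hence at most $C$ rates lie in $[a,2a]$.

The absolutely continuous part of $Dy$ thus has rank at most $C$ on $\mathcal G$. By Alberti's theorem [16], the singular part of the derivative of any BV map has rank one.

The blocks are disjoint, so $\sum_i|D_iy_i|$ is at most the nuclear norm of $Dy$. By the rank bounds, this is at most $C|Dy|\le C|DR|$. Taking $\omega=\zeta$ in (9) and using (8) gives $cK\le C\sqrt K(\mathrm{SC}(f)+1)$. ∎

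## Appendix D: The Variation of the Optimizer

Write $\Pi$ for weights of the form $(K+\|H\|+\|H\|^{-1})^C$. Since $U^\star\ge\log(1+\rho\max_k\|h_k\|^2)$, Lemma 2 gives $1/\sum z_k\le\Pi$. Some user has $x_k^\star\|h_k\|^2/N\ge U^\star/K$, so the unnormalized precoders defining $f^\star$ and $\tilde f$ have norm at least $1/\Pi$. For arbitrary $H\neq0$ and $x\in\mathcal S$, (3) holds with $\Pi$ in place of $C$.

As a maximum of a compact family of smooth functions, $U^\star$ is locally semiconvex. The matrix-valued measure

$$
M=D^2U^\star-\nabla_H^2F(x^\star,H)\,dH
$$

is positive semidefinite. For the singular part, this follows from semiconvexity. For the rest, it holds because $F(x^\star(H),\cdot)$ touches $U^\star$ from below at $H$. Gaussian integration by parts gives

$$
\mathbb E[\omega\,\mathrm{tr}M]=-2\,\mathbb E[\omega\,(\mathcal LF)(x^\star,H)]-\mathbb E\langle\nabla\omega,\nabla U^\star\rangle .
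$$

Take $\omega=\zeta$ and $\omega=(1-\zeta)\Pi$. Lemma 1(3) and the probability of $\mathcal G_0$ yield

$$
\mathbb E[\zeta\,\mathrm{tr}M]\le C\sqrt K,\qquad \mathbb E[(1-\zeta)\Pi\,\mathrm{tr}M]\le e^{-K^c}. \tag{10}
$$

Let $n_k$ be $H/2$ with every row except row $k$ set to zero. Then $z_k=\langle n_k,\nabla U^\star\rangle$ and $\langle n_k,\nabla_HF\rangle=x_k\partial_kF$. Therefore

$$
Dz_k=Mn_k+x_k^\star\nabla_H\partial_kF . \tag{11}
$$

*Upper bound in Proposition 1(c).* The $n_k$ are orthogonal, so (3) and (11) give $|Dz|\le C\sqrt K\,\mathrm{tr}M+C$ on $\mathcal G$. There, Lemma 2 and (3) give

$$
|D\tilde f|\le C|Dz|/\sqrt K+C\le C(\mathrm{tr}M+1).
$$

Elsewhere the same bound holds with $\Pi$ in place of $C$. By (1) and (10), $\mathrm{SC}(\tilde f)\le C\sqrt K$. ∎

*Exceptional channels.* Appendix E needs the estimate

$$
\mathbb E[(1-\zeta)\nu|Df^\star|]=o(1). \tag{12}
$$

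By Lemma 2, $|Df^\star|\le\Pi(1+\sum_k|D\sqrt{z_k}|)$. Positivity of $M$ gives $|Mn_k|/\sqrt t\le\langle n_k,Mn_k\rangle/t+\mathrm{tr}M$ for every $t>0$. Combine this with (11) and $x_k^\star\le\Pi z_k$. For $0<\epsilon<1$, the chain rule yields

$$
|D\sqrt{z_k+\epsilon}|\le\langle n_k,D\log(z_k+\epsilon)\rangle+\mathrm{tr}M+\Pi .
$$

At a jump, one averages over $t$ between the two values of $z_k+\epsilon$. Multiply by $(1-\zeta)\Pi$, take expectations, and integrate the first term by parts. By (10), the result is at most $e^{-K^c}\log(2/\epsilon)$.

The remainder $\sqrt{z_k}-\sqrt{z_k+\epsilon}$ is a monotone function of $z_k$ whose range has length at most $\sqrt\epsilon$. On almost every line, up to a null set, $z_k>t$ means that some optimal $V$ has $1/P_k-1/(P_k+|G_{kk}|^2)>t$. Since $e^U$ is rational, this is a real polynomial formula with two quantifier blocks. Its degrees and its numbers of variables and polynomials are at most $K^C$. Such a formula defines a union of at most $e^{K^C}$ intervals [17].

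The remainder therefore has variation at most $\sqrt\epsilon\,e^{K^C}$ on these lines. Integration over coordinate lines gives a bound of the same form for its weighted variation. Choosing $\epsilon=e^{-K^{C'}}$ with $C'$ large proves (12).

## Appendix E: Proof of Proposition 1(a) and (b)

*R-ZFBF.* Let $t=N\rho/K$, $Q=(I+tX^{\mathsf H}X)^{-1}$, $\tilde Q=(I+tXX^{\mathsf H})^{-1}$ and $\Phi=XQ$. Then

$$
d\Phi[Z]=\tilde QZQ-t\Phi Z^{\mathsf H}\Phi,\qquad
\mathbb E_Z\|d\Phi[Z]\|^2=\frac{\mathrm{tr}\,\tilde Q^2\,\mathrm{tr}\,Q^2+t^2\|\Phi\|^4}{N}. \tag{13}
$$

The cross term vanishes by circular symmetry. The norm $\|d\Phi[Z]\|$ concentrates, and normalizing $\Phi$ removes only one real component of $d\Phi[Z]$. Also, $\|H\|/\|\Delta\|\to1$. The bound (14) below supplies uniform integrability. Hence $\mathrm{SC}^2$ has the same limit as the mean square in (13) divided by $\|\Phi\|^2$.

By (4), $\mathrm{tr}\,Q/N\to\alpha\gamma/\rho$ and $\mathrm{tr}\,\tilde Q/N\to\alpha/(1+\gamma)$. Since $\mathrm{tr}\,Q$ is convex in $t$, its limit may be differentiated. This gives

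$$
\frac{t\|\Phi\|^2}N=\frac{\mathrm{tr}(Q-Q^2)}N=\frac{\mathrm{tr}(\tilde Q-\tilde Q^2)}N\to m:=\frac{\alpha\gamma}{(1+\gamma)^2+\rho}.
$$

Consequently,

$$
\mathrm{SC}^2\to\frac\rho\alpha\Big[\frac1m\Big(\frac\alpha{1+\gamma}-m\Big)\Big(\frac{\alpha\gamma}\rho-m\Big)+m\Big]=s(\alpha)^2 .
$$

*The optimal powers are nearly equal.* Let $\alpha<\alpha_c$ and $H\in\mathcal G$. Lemma 3 and (6) give $|x^\star-\bar x|_2\le CK^{1/4}$.

Put $\eta_0=\alpha\gamma/\rho$ and $\Psi(u)=\psi(\log(1+\eta_0u))$. This function is nonnegative and vanishes only at $\rho/\alpha$, where $\Psi''>0$. For $x\in\mathcal S\cap[0,b]^K$ with $|x-\bar x|_2\le K^{0.3}$, (7) and Lemma 1(4) give

$$
\partial_jF(x)=\theta_0\eta_0/\rho-\Psi'(x_j)+o(1).
$$

Move any one coordinate $x_k^\star$ to $\bar x_k$. Compensate equally on the $K-o(K)$ other coordinates that are within $K^{-0.1}$ of their central value. This increases $F$ by $\Psi(x_k^\star)+o(1)$. Optimality forces $|x^\star-\bar x|_\infty=o(1)$.

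*The optimal powers vary slowly.* By symmetry, $\bar{\mathbb E}\nabla_x^2F(\bar x)$ acts as a scalar $\lambda$ on vectors with zero sum. Add $u$ to the first coordinate of $\bar x$ and subtract it from the second. By (3) and (7),

$$
\bar{\mathbb E}(\partial_1F-\partial_2F)=2\lambda u+O(u^2)=-2\Psi''(\rho/\alpha)u+O(u^2)+o(1).
$$

Thus $\lambda\le-c$. By (3), the Hessian is $C$-Lipschitz from $\ell_\infty$ to the spectral norm. With Lemma 1(5), this shows that $F$ is $c$-strongly concave on $\mathcal S\cap\{|x-\bar x|_\infty\le c\}$.

Comparing the stationarity conditions at two points of $\mathcal G$ gives

$$
|x^\star(H)-x^\star(H')|_2\le C\|H-H'\|/\sqrt N .
$$

The same bound holds for $w=x^\star/e$. These derivatives have rank at most $K$, so $|Dx^\star|+|Dw|\le C$ on $\mathcal G$.

*Comparison with R-ZFBF.* Put $w_0=\rho(1+\gamma)/\alpha$. By Lemma 1(1), $|w-w_0\mathbf 1|_2=o(\sqrt K)$, and the entries of $w$ lie in $[c,C]$. Let $Y=\mathrm{diag}(\sqrt w)XQ(x^\star)$. The preceding bounds and (3) give, uniformly on $\mathcal G$,

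$$
\|Y-\sqrt{w_0}\,\Phi\|+\mathbb E_\Delta\|DY[\Delta]-\sqrt{w_0}\,d\Phi[Z]\|=o(\sqrt K).
$$

Since $\|\Phi\|\ge c\sqrt K$, the contributions of $\mathcal G$ to the two SCs differ by $o(1)$. Equation (12) handles the remaining channels. ∎

## Appendix F: The Constructions in Proposition 2

For a nonzero gate $g\in[0,1]^K$, put $t=\rho/\alpha_0$, $x_k=tg_k^2$, $A=\mathrm{diag}(\sqrt x)X$, and

$$
f_g\propto A(I+A^{\mathsf H}A)^{-1}.
$$

*Sum rate.* For a set $S$ of users, let $\Lambda=|x-t\mathbf 1_S|_1+\big||S|-\alpha_0N\big|$. We claim that $U^\star-U(H,f_g)\le C(\Lambda+\sqrt K)$ on $\mathcal G$.

The matrix $\tilde Q=(I+AA^{\mathsf H})^{-1}$ has diagonal $e$. With $\sigma^2=\mathrm{tr}(\tilde Q-\tilde Q^2)/(N\rho)$, we have $\sigma\,\mathrm{diag}(\sqrt x)G=I-\tilde Q$. If user $k$ scales its received signal by $\sigma\sqrt{x_k}$, its mean square error is

$$
m_k=(\tilde Q^2)_{kk}+\sigma^2x_k .
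$$

Summing gives $\sum_km_k\le\sum_ke_k+C\Lambda$. For $k\notin S$, we have $m_k\ge e_k^2\ge e_k-Cx_k$. Lemma 1(1) and (4) then give

$$
\sum_{k\in S}m_k\le|S|e^{-r_0}+C(\Lambda+\sqrt K).
$$

Since $R_k\ge-\log m_k\ge r_0+1-e^{r_0}m_k$, the claim follows from Lemma 3. The complement of $\mathcal G$ contributes $o(1)$ to the excess risk.

*Smoothness.* By the derivative formula in (13), the map $A\mapsto A(I+A^{\mathsf H}A)^{-1}$ is 2-Lipschitz. Its value has norm at least $\|A\|/(1+t\|X\|_\sigma^2)$. Hence

$$
\nu|Df_g|\le W\Big(1+\frac{|Dg|}{|g|_2}\Big),\qquad W=\frac{C(1+\|X\|_\sigma)^4}{\min_k\|h_k\|/\sqrt N}. \tag{14}
$$

This also covers jumps between gates of equal norm. Every fixed moment of $W$ is bounded.

Let $\xi_k=\sqrt{2/N}\,\mathrm{Re}\sum_nH_{kn}$. These are independent standard normal variables, invariant under antenna permutations.

*Part (a).* Choose $\xi_0$ with $\Pr(\xi_k>\xi_0)=\alpha_c/\alpha$. Let $g_k$ be $(\xi_k-\xi_0)/\delta'$ clipped to $[1/K,1]$, and let $S=\{k:\xi_k>\xi_0\}$. The policy is 2D-PE, and

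$$
\mathbb E\Lambda\le C(\delta'K+\sqrt K),\qquad \mathbb E|Dg|^2\le K/\delta' .
$$

We have $|g|_2^2\ge cK$ except with probability $e^{-cK}$, and $|g|_2^2\ge1/K$ always. Thus $\sqrt K/|g|_2$ has bounded moments. With $\delta'=c\delta$, the excess risk is at most $\delta K$, and (14) gives $\mathrm{SC}\le C\delta^{-1/2}$.

*Part (b).* Let $g$ be the indicator of the first $\lfloor\alpha_cN\rfloor$ users. Then $\Lambda\le1$ and $Dg=0$.

*Part (c).* Index the users by $\mathbb Z_K$ and start from $\mathcal C_0=\mathbb Z_K$. At step $i=1,\dots,\log_2K$, split $\mathcal C_{i-1}$ into its two residue classes modulo $2^i$. Let $\mathcal C_i$ be the class with the larger sum of the $\xi_k$, and let $\mathcal B_i$ be the other.

The sets $\mathcal B_i$ are disjoint and have sizes $K2^{-i}$. Let $S$ be the union of those specified by the binary expansion of $\lfloor\alpha_cN\rfloor<K$, and put $g=\mathbf 1_S$. This rule commutes with cyclic shifts, and $\Lambda\le1$.

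Reversing comparison $i$ changes $S$ only inside $\mathcal C_{i-1}$. The relative jump of $g$ is therefore at most $C2^{-i/2}$. The statistic compared at step $i$ is orthogonal to the earlier ones, and hence independent of them. Its zero set thus has total Gaussian area $O(1)$.

This area remains $O(1)$ when weighted by $W$. Indeed, $W$ is bounded by an expression with bounded mean that depends only on $|\xi|_2$ and on the part of $H$ independent of $\xi$. This expression increases with $|\xi|_2$, and projecting onto a comparison hyperplane decreases $|\xi|_2$. By (14),

$$
\mathrm{SC}(f_g)\le C+C\sum_{i\ge1}2^{-i/2}\le C .
$$

This completes the proof of Proposition 2. ∎
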